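\documentclass[10pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{defn}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{Rem}{Remark}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb{R}}
\newcommand{\PC}{\mathcal{P}}
\newcommand{\err}{\operatorname{err}}
\newcommand{\vol}{\operatorname{vol}}
\newcommand{\He}{\operatorname{He}}

\title{The Variance-Aware Pair Correlation Factor and the Sample Complexity of General Gaussian Mixtures}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
How many samples are needed to learn a \emph{given} mixture of $k$ Gaussians when its weights, means and covariances are all unknown? Aryan conjectured that the answer is governed by the inverse sixth power of the variance-aware Pair Correlation Factor (PCF), the product of the distances from one component to all the others.

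We settle this question. On the line, the exponent of the PCF lies between $4$ and $8$ for every mixture, neither endpoint can be improved, and the exponent is $6$ for typical mixtures of every cluster structure. So the conjectured bound is false in general, but holds for most mixtures.

The upper bound holds in every dimension, with no assumption of boundedness or conditioning. In fixed dimension, and for weights bounded below, our estimator uses the optimal number of samples up to a constant factor, for every mixture and every accuracy.
\end{abstract}

\section{Introduction}
Consider a mixture of $k\ge2$ distinct Gaussians in $\R^d$,
\[
\Gamma=\sum_{i=1}^k\omega_i\varphi_i,\qquad \varphi_i=\mathcal N(\mu_i,\Sigma_i),
\]
with positive weights and nonsingular covariances. We observe $n$ independent samples and want to recover all the parameters. Some mixtures are far easier to learn than others, and a worst-case bound cannot say which. Our aim is to read the number of samples from the geometry of $\Gamma$.

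We measure this geometry in an affine invariant way. With $\Sigma_{ij}=(\Sigma_i+\Sigma_j)/2$ and the spectral norm on matrices, let
\[
\rho_{ij}=\rho(\varphi_i,\varphi_j)=\min\Big\{1,\ \max\Big(\|\Sigma_{ij}^{-1/2}(\mu_i-\mu_j)\|,\ \|\Sigma_{ij}^{-1/2}(\Sigma_i-\Sigma_j)\Sigma_{ij}^{-1/2}\|^{1/2}\Big)\Big\}.
\]
The \emph{gap} at the $m$-th component is $g_m=\min_{j\ne m}\rho_{mj}$. Like Hardt and Price \cite{HP}, we measure errors relative to the gap.

\begin{defn}
A $k$-mixture $\Gamma'$ approximates $\Gamma$ with \emph{$\epsilon$-precision} if its components can be labelled so that, for every $m$,
\[
\err_m:=\max\bigg\{\frac{|\omega'_m-\omega_m|}{\omega_m},\ \frac{\|\Sigma_m^{-1/2}(\mu'_m-\mu_m)\|}{g_m},\ \frac{\|\Sigma_m^{-1/2}(\Sigma'_m-\Sigma_m)\Sigma_m^{-1/2}\|}{g_m^2}\bigg\}\le\epsilon .
\]
\end{defn}

\subsection{Main Contribution}
The sample complexity of a single mixture needs care, since an algorithm could ignore the data and print $\Gamma$. We use the two-point benchmark of Donoho--Liu \cite{DL91} and Cai--Low \cite{CL}. Fix $\omega_0>0$, and let $\mathcal G$ be the class of all $k$-mixtures in $\R^d$ with weights at least $\omega_0$.

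\begin{defn}[Sample Complexity]
For $\Gamma\in\mathcal G$, let $n(\Gamma,\epsilon)$ be the least $n$ with the following property. For each $\Gamma'\in\mathcal G$ that does not approximate $\Gamma$ with $\epsilon$-precision, some test on $n$ samples tells $\Gamma$ from $\Gamma'$ with both error probabilities at most $1/10$.
\end{defn}

This is a lower bound for learning. For small $\epsilon$ and a large constant $C$, no mixture approximates both $\Gamma$ and $\Gamma'$ with $\epsilon/C$-precision, so an algorithm that learns both gives a test.

Aryan \cite{Ar} proposed that the difficulty is governed by the \emph{variance-aware pair correlation factor}
\[
\PC_m=\prod_{j\ne m}\rho_{mj},\qquad \PC_{\min}=\min_m\PC_m .
\]
He proved an upper bound of this type for equal weights and known equal variances. For general mixtures he conjectured that $c\,\epsilon^{-2}\PC_{\min}^{-6}$ samples are necessary.\footnote{In \cite{Ar} the distance is $\max(\|\mu_i-\mu_j\|,\|\Sigma_i-\Sigma_j\|^{1/2})$ and errors are absolute. For bounded means and covariances comparable to the identity, that distance is comparable to $\rho_{ij}$, and our precision implies absolute precision up to a constant.} We give one estimator that attains $n(\Gamma,\epsilon)$ at every mixture, and we find the exact range of exponents with which the PCF controls this number on the line.

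\medskip
\textbf{Outline of the Paper.} After some history (\S1.2) we state the theorems (\S1.3). Section 2 compares them with earlier work and draws the consequences for the conjecture. Sections 3 and 4 prove the basic inequalities for sums of Gaussians. Section 5 analyses the estimator, and Section 6 computes the sample complexity on the line. The counterexample is in the Appendix.

\subsection{Historical Background}
Pearson \cite{Pe} fitted two Gaussians by their moments in 1894. Kalai, Moitra and Valiant \cite{KMV,MV} and Belkin and Sinha \cite{BS} proved that, for fixed $k$, polynomially many samples suffice. Moitra and Valiant showed, by counting zeros under the heat flow, that $4k-2$ moments determine a mixture on the line. Hardt and Price \cite{HP} found the sharp worst-case dependence $g^{-12}$ on the gap for $k=2$.

More is known when the components share a covariance. Minimax rates are found in \cite{HK,WY,DWYZ,Bui}, and rates in terms of the minimum separation in \cite{NLRH}. For unequal covariances, Ho and Nguyen \cite{HN} and Zhang and Zhang \cite{ZZ} obtain pointwise rates whose constants depend on the true mixture in an unspecified way. Manole and Ho \cite{MH} give uniform rates for two components with known weights. They point to larger $k$ and to instance-specific rates as open directions.

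\subsection{Pair correlation of components and sample complexity}
Let $D(\Gamma,\Gamma')$ be the supremum of $|\Gamma(H)-\Gamma'(H)|$ over half-spaces $H$. Our algorithm returns a $k$-mixture whose $D$-distance to the empirical distribution is within $1/n$ of the infimum.

\begin{theorem}\label{t1}
There are constants $c,C>0$, depending only on $k$, such that the following holds for every mixture $\Gamma$ in every dimension. Suppose we are given $n$ samples, of which an adversary has altered at most $\beta n$, and that
\[
\eta:=\sqrt{\frac{d+\log(1/\delta)}{n}}+\beta\ \le\ c\,\min_m\ \omega_m\,g_m^2\,\PC_m^4 .
\]
Then, with probability at least $1-\delta$, the output can be labelled so that
\[
\err_m\le\frac{C\,\eta}{\omega_m\,g_m^2\,\PC_m^4}\qquad\text{for all }m .
\]
\end{theorem}

In the next two theorems the algorithm minimizes over $\mathcal G$, and constants may depend on $k$, $d$ and $\omega_0$. They never depend on $\Gamma$ or $\epsilon$. We write $A\asymp B$ for $cB\le A\le CB$.

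\begin{theorem}\label{t2}
For every $\Gamma\in\mathcal G$ and $0<\epsilon\le1$, the algorithm achieves $\epsilon$-precision with probability at least $1-\delta$ from $C\,n(\Gamma,\epsilon)\log(2/\delta)$ samples.
\end{theorem}

Now let $d=1$, and write $\Sigma_i=\sigma_i^2$ and $\Sigma_{ij}=\sigma_{ij}^2$. To define a typical mixture with the cluster structure of $\Gamma$, draw $\xi$ uniformly from the polytope
\[
K=\big\{\xi\in\R^k:\ |\xi_i|\le\sigma_i,\ \ |\xi_i-\xi_j|\le\tfrac12\rho_{ij}\sigma_{ij}\ \text{ for all } i,j\big\},
\]
and form $\Gamma^\xi$ by replacing each $\mu_i$ with $\mu_i+\xi_i$. This changes each $\rho_{ij}$ by a factor of at most $2$. Put
\[
N_\alpha=\max_m\ g_m^{-4}\,\PC_m^{-\alpha}.
\]
The factor $g_m^{-4}$ appears because the variance is wanted to relative accuracy $\epsilon g_m^2$.

\begin{theorem}\label{t3}
Let $d=1$, let $\Gamma$ have weights at least $2\omega_0$, and let $\epsilon\le c$.
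\begin{enumerate}
\item[(a)] For every $\Gamma$,
\[
c\,N_4\,\epsilon^{-2}\ \le\ n(\Gamma,\epsilon)\ \le\ C\,N_8\,\epsilon^{-2}.
\]
\item[(b)] If the components have a common mean, then $n(\Gamma,\epsilon)\asymp N_8\,\epsilon^{-2}$.
\item[(c)] For every $\Gamma$, with probability at least $1-\delta$ over $\xi$,
\[
n(\Gamma^\xi,\epsilon)\asymp N_6\,\epsilon^{-2}\qquad\text{for all }\epsilon\le cN_8^{-1/2},
\]
with constants that also depend on $\delta$. If the components have a common variance, the same holds for $\Gamma$ itself.
\item[(d)] For every $\alpha>4$ there are $k$ and a sequence of equal-weight $k$-mixtures, with means tending to $0$ and variances to $1$, such that
\[
n(\Gamma,\epsilon)\le\PC_{\min}^{-\alpha}\,\epsilon^{-2}\qquad\text{for all }\epsilon\le cN_8^{-1/2}.
\]
Here $\omega_0$ is any fixed number in $(0,1/(2k)]$.
\end{enumerate}
\end{theorem}

\begin{Rem}
For every mixture on the line and $\epsilon\le cN_8^{-1/2}$, Lemma \ref{formula} gives $n(\Gamma,\epsilon)$ up to constants, in terms of ratios of explicit determinants.
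\end{Rem}

\begin{Rem}
Our constants come partly from compactness and are not explicit in $k$. We make no claim about running time, nor that the joint dependence on $d$ and $\PC_m$ in Theorem \ref{t1} is optimal.
\end{Rem}

\section{How These Results Improve on Prior Work}
For $k=2$ we have $N_8=g^{-12}$, the bound of Hardt and Price. For larger $k$ and unequal covariances, the bounds of \cite{MV,BS} involve the minimum gap raised to a power that grows with $k$. By Theorem \ref{t1}, the power depends only on the size of a cluster.

\begin{corollary}
Suppose all weights are at least $\omega_0$, all gaps are at least $g$, and each component has fewer than $s$ others within distance $r$. Then, for $\epsilon\le1$,
\[
C(k,r,\omega_0)\,\big(d+\log(1/\delta)\big)\,g^{-(8s-4)}\,\epsilon^{-2}
\]
samples give $\epsilon$-precision with probability at least $1-\delta$.
\end{corollary}

Indeed, $\PC_m\ge g^{s-1}\min(1,r)^k$. By Theorem \ref{t3}(b) the power of $g$ is optimal.

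\subsection{The Conjecture for the General Case}
Take $4<\alpha<6$ in Theorem \ref{t3}(d). These mixtures have equal weights and variances near $1$, and $\PC_{\min}\to0$. By Theorem \ref{t2}, an algorithm that knows nothing about them learns them from $O(\epsilon^{-2}\PC_{\min}^{-\alpha})$ samples. So the conjecture of \cite{Ar} fails already on the line, even if its constant may depend on $k$.

Two corrected forms hold on the line. Our lower bounds come from moving the variance of one component. For absolute precision $\epsilon\to0$ they therefore read $c\,\epsilon^{-2}\PC_{\min}^{-4}$ for all mixtures, and $c\,\epsilon^{-2}\PC_{\min}^{-6}$ for typical ones. The second is the conjectured bound, with a constant depending on $k$, $\omega_0$ and $\delta$.

\subsection{Higher Dimension}
Taking products with a standard Gaussian shows that the exponent in Theorem \ref{t1} is optimal in every dimension. In high dimension, however, the PCF gives no general lower bound. Let $d\ge k$, $\Sigma_j=I$ and $\mu_j=\lambda e_j$, so that $\PC_m\asymp\lambda^{k-1}$. A polynomial $x_m^3q(x)$ with $q$ quadratic vanishes to third order at each $\mu_j$, $j\ne m$. With coefficients $O(\lambda^{-5})$ it can have any bounded second-order Taylor expansion at $\mu_m$. The corresponding Hermite statistics isolate each parameter to first order, so the inverse Fisher information is $O(\lambda^{-10})$ whatever $k$ is.

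\subsection{A heuristic behind the exponents}
A neighbour at distance $\rho$ that can imitate $a$ moments multiplies the sample size by $\rho^{-2a}$. A component has three parameters, so typically $a=3$. Components with a common mean spend two parameters each on the even moments and only one on the odd moments. Among themselves they can use only the even moments, which gives $a=4$. A component with a different mean can be seen through the odd moments, where $a=2$. Theorem \ref{t3} says that these are the extreme cases, however many scales are present.

\subsection{Proof Overview}
Gaussian moments are polynomial solutions of the heat equation. Sturm's theorem on their real zeros shows that a certain family of determinants never vanishes. The family is closed under collisions of components, so we obtain estimates that are uniform over all configurations. For the upper bound we zoom in on one component, discarding the others scale by scale. Each Gaussian at distance $\rho$ costs a factor $\rho^{-2}$. For the lower bounds we write the sample complexity as a ratio of volumes and compare these with Vandermonde products.

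Zero counting and reduction to the line by projection were used for mixtures in \cite{KMV,MV}. Linear comparisons between statistical distances and finitely many moments, like our Lemma \ref{moments}, appear in \cite{DWYZ,LM}. For ordinary exponential sums, the role of products of distances is classical \cite{Ga}; see also \cite{BGY}.

\section{The Method of Moments and Roots of Polynomials}
For $\theta=(\mu,v)\in\R^2$ put
\[
|\theta|=\max(|\mu|,|v|^{1/2}),\qquad E_\theta(t)=e^{\mu t+vt^2/2}=\sum_{r\ge0}H_r(\mu,v)\frac{t^r}{r!}.
\]
We call $|\theta|$ the norm of $\theta$; note that $|\theta-\theta'|$ is a metric. We have $E_{\theta+\theta'}=E_\theta E_{\theta'}$, and the dilation $\lambda\cdot\theta=(\lambda\mu,\lambda^2v)$ satisfies $E_{\lambda\cdot\theta}(t)=E_\theta(\lambda t)$. Homogeneity always refers to this dilation. For a finite set $S$ let
\[
V_a(S)=\operatorname{span}_\R\{t^bE_\theta:\ \theta\in S,\ 0\le b<a\}.
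\]
For $G=\sum\gamma_rt^r$ write $[G]_\nu=\max_{r\le\nu}|\gamma_r|$, $\|G\|_\lambda=\sum|\gamma_r|\lambda^{-r}$ and $\|G\|=\|G\|_1$. All sets below have at most $2k$ points.

\begin{lemma}\label{sturm}
Let $\theta_1,\dots,\theta_s$ be distinct, let $p_i$ be real polynomials with $\deg p_i<2l_i$, and let $l=\sum l_i$. If $\sum p_iE_{\theta_i}=O(t^{2l})$ at $t=0$, then all $p_i$ vanish.
\end{lemma}

For $s=2$ this is essentially a theorem of Karlin and Szeg\H o \cite{KS} on Wronskians of Hermite polynomials. The argument below goes back to Sturm \cite{St}.

\begin{proof}
The hypothesis is a square linear system. If it is singular, then so is its transpose. This gives a real polynomial $q\ne0$ of degree less than $2l$ such that
\[
U(\mu,v)=q(\partial_t)E_{(\mu,v)}(t)\big|_{t=0}
\]
satisfies $\partial_\mu^bU(\theta_i)=0$ for $b<2l_i$. The polynomial $U$ solves $U_v=\frac12U_{\mu\mu}$. In $\mu$ it has degree $\deg q$ and a constant leading coefficient. Let $Z(v)$ count the real zeros of $U(\cdot,v)$ with multiplicity.

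Suppose $\mu_0$ is a real zero of $U(\cdot,v_0)$ of multiplicity $j$. Then $U(\mu_0+\mu,v_0+v)=\sum_{r\ge j}c_rH_r(\mu,v)$ with $c_j\neq0$, so
\[
\lambda^{-j}U(\mu_0+\lambda x,v_0\pm\lambda^2)\to c_jH_j(x,\pm1)\qquad(\lambda\to0).
\]
The Hermite polynomial $H_j(x,-1)=\He_j(x)$ has $j$ simple real zeros. The polynomial $H_j(x,1)=i^{-j}\He_j(ix)$ has $j$ simple zeros on the imaginary axis. So all $j$ zeros near $\mu_0$ are real just before $v_0$, and only $j\bmod2$ of them are real just after. Non-real zeros stay non-real locally. Hence $Z$ is nonincreasing, and this zero lowers it by $2\lfloor j/2\rfloor$. The points $\theta_i$ lower $Z$ by at least $2l$ in total, which contradicts $0\le Z<2l$.
\end{proof}

For a set $S$ of $l$ points, let $\Delta(S)$ be the determinant of the first $2l$ Taylor coefficients of the functions $E_\theta,tE_\theta$ ($\theta\in S$). Multiplication by $E_\theta$ acts on Taylor coefficients by a unipotent triangular matrix, so $\Delta$ is translation invariant. It is homogeneous of degree $\binom{2l}2-l=4\binom l2$.

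\begin{lemma}\label{uniform}
Let $S=\{\theta_1,\dots,\theta_l\}$ consist of $l$ points of norm at most $2$. Then
\[
|\Delta(S)|\ge c\prod_{i<j}|\theta_i-\theta_j|^4,\qquad\quad |G(t)|\le Ce^{C|t|^2}[G]_{2l-1}\quad(G\in V_2(S),\ t\in\mathbb C).
\]
\end{lemma}

\begin{proof}
We use induction on $l$; the case $l=1$ is clear. A bounded translation only changes the constants. Suppose the second bound holds for a set $S'$, and let $G(t)=\tilde G(\lambda t)$ with $\tilde G\in V_2(S')$ and $\lambda\le4$. Let $T$ denote the Taylor polynomial of degree $2l-1$. The maximum principle gives $|\tilde G-T\tilde G|\le C|t|^{2l}e^{C|t|^2}[\tilde G]_{2l-1}$. Since $[\tilde G]_{2l-1}\le C\lambda^{1-2l}[G]_{2l-1}$, we get
\begin{equation}\label{shrink}
|G(t)-TG(t)|\le C\lambda\,|t|^{2l}e^{C\lambda^2|t|^2}[G]_{2l-1}.
\end{equation}
So the bound holds for $\lambda\cdot S'$. It is therefore enough to prove both claims when $S$ contains $0$ and has diameter $1$.

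Suppose one claim fails, with worse and worse constants, along a sequence of such sets. Along a subsequence, $S$ splits into at least two clusters $S_i$, of sizes $l_i<l$, which converge to distinct points $\zeta_i$. Pick $z_i\in S_i$. By Lemma \ref{sturm}, $V_2(S_i)$ has a basis of the form
\[
B_{i,b}=E_{z_i}\cdot\big(t^b+O(t^{2l_i})\big),\qquad 0\le b<2l_i .
\]
By the induction hypothesis and \eqref{shrink}, $B_{i,b}\to t^bE_{\zeta_i}$ locally uniformly, and $|B_{i,b}|\le Ce^{C|t|^2}$. Let $M$ be the matrix of the first $2l$ Taylor coefficients of all the $B_{i,b}$. By Lemma \ref{sturm} again, $M$ tends to an invertible matrix. So the coordinates of $G$ in this basis are $O([G]_{2l-1})$, which gives the second claim along the subsequence. Also $|\Delta(S)|=|\det M|\prod_i|\Delta(S_i)|$, which gives the first. This is a contradiction.
\end{proof}

Write $\varphi_\theta=\mathcal N(\mu,1+v)$ and $\varphi=\mathcal N(0,1)$. We associate $f=\sum a_\theta\varphi_\theta$ with $G=\sum a_\theta E_\theta$, so that the Laplace transform of $f$ is $e^{t^2/2}G(t)$. Let $\|f\|_{\rm Kol}=\sup_x|\int_{-\infty}^xf|$.

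\begin{lemma}\label{moments}
Let $G=\sum\gamma_rt^r\in V_1(S)$, where $S$ has at most $l$ points, all of norm at most $\lambda$. Put $\nu=2l-2$. Then
\begin{align}
|\gamma_r|\lambda^{-r}&\le\frac{C^{r+1}}{\sqrt{r!}}\max_{b\le\nu}|\gamma_b|\lambda^{-b},\label{coef}\\
\|G\|_\lambda&\le C(\Lambda/\lambda)^{\nu}\|G\|_\Lambda\qquad(\Lambda\ge\lambda).\label{order}
\end{align}
Moreover, there is $\lambda_0=\lambda_0(k)\in(0,\frac14)$ such that, if $\lambda\le2\lambda_0$, then
\begin{equation}\label{norms}
\Big\|f-\varphi\sum_{r\le\nu}\gamma_r\He_r\Big\|_{L^1}\le C\lambda[G]_\nu,\qquad
\|f\|_{\rm Kol}\asymp\|f\|_{L^1}\asymp[G]_\nu\asymp\|G\|.
\end{equation}
\end{lemma}

\begin{proof}
For \eqref{coef} we may dilate so that $\lambda=1$. Pick $z\in S$. The derivative of $E_{-z}G$ lies in $V_2$ of at most $l-1$ points, because the constant term has disappeared. Lemma \ref{uniform} and integration give $|G(t)|\le Ce^{C|t|^2}[G]_\nu$. Cauchy's estimate on $|t|=\sqrt r$ gives \eqref{coef}, and summing over $r$ gives \eqref{order}.

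For small $\lambda$ we have $f/\varphi=\sum\gamma_r\He_r$ in $L^2(\varphi)$. By \eqref{coef}, the terms with $r>\nu$ have squared norm $\sum_{r>\nu}r!\gamma_r^2\le C\lambda^2[G]_\nu^2$. This proves the first part of \eqref{norms}. The rest follows for small $\lambda_0$, since all norms on polynomials of degree at most $\nu$ are equivalent.
\end{proof}

\section{Separating the Components}
We need two facts about $\rho$. In any dimension, write $\varphi_\theta=\mathcal N(\mu,I+v)$ and $|\theta|=\max(\|\mu\|,\|v\|^{1/2})$. Then, with absolute constants,
\begin{equation}\label{rho}
\rho_{13}\le2(\rho_{12}+\rho_{23}),\qquad\quad \rho(\varphi_\theta,\varphi_{\theta'})\asymp\min(1,|\theta-\theta'|)\quad\text{if }|\theta|\le\tfrac12 .
\end{equation}
Both follow from the observation that if $\rho_{ij}\le\frac12$, then $\Sigma_i$ and $\Sigma_j$ lie between $\frac78\Sigma_{ij}$ and $\frac98\Sigma_{ij}$.

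The next lemma says that separated groups of Gaussians cannot cancel each other, however much cancellation occurs inside each group.

\begin{lemma}\label{split}
Let $f=f_1+f_2$ be a real combination of at most $2k$ Gaussians on the line. Suppose each Gaussian in $f_1$ is at $\rho$-distance at least $a$ from each Gaussian in $f_2$. Then $\|f_1\|_{L^1}\le C(k,a)\|f\|_{\rm Kol}$.
\end{lemma}

\begin{proof}
Suppose the ratio is unbounded along a sequence. We pass to subsequences freely. We may assume that all $\rho_{ij}$ converge. Group the Gaussians into classes by the relation $\rho_{ij}\to0$, and let $F_i$ be the sum over the $i$-th class. Then $f_1$ is a sum of some of the $F_i$. If we normalize so that $\max_i\|F_i\|_{L^1}=1$, then $\|f\|_{\rm Kol}\to0$.

Choose a reference Gaussian in each class. In the coordinate that makes it standard, \eqref{norms} shows that $F_i\to p_i\varphi$ in $L^1$ for a polynomial $p_i$. Not all $p_i$ are zero. Among the classes with $p_i\ne0$, take one whose reference has the least variance, and use its coordinate for all of $f$.

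Classes with $p_i=0$ tend to zero in $L^1$. Every other reference has variance at least $1$. If its mean or variance is unbounded, its class tends to zero in $L^1$ on bounded intervals. The remaining references converge to distinct Gaussians. So, on bounded intervals, $f$ converges in $L^1$ to a nonempty sum of nonzero polynomials times distinct Gaussian densities. Each density is a multiple of some $E_\theta$, so the limit is nonzero by Lemma \ref{sturm}. This contradicts $\|f\|_{\rm Kol}\to0$.
\end{proof}

\begin{Rem}\label{tangent}
We have $(a+bt+ct^2)E_\theta=\lim_{h\to0}\big(aE_\theta+h^{-1}(E_{\theta+(hb,2hc)}-E_\theta)\big)$. So Lemma \ref{moments} also holds for $V_3(S)$ when $2|S|\le l$, with $\lambda\le\lambda_0$ in \eqref{norms}. Likewise, Lemma \ref{split} holds for derivatives of a $k$-mixture with respect to its parameters.
\end{Rem}

The following inequality is the source of the PCF in our upper bounds.

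\begin{lemma}\label{descent}
Let $f=\sum_{j=0}^la_j\varphi_{\theta_j}$ on the line, with $l<2k$ and $\theta_0=0$. Put $r_j=\min(1,|\theta_j|)$ and $G_\lambda=\sum_{|\theta_j|\le\lambda}a_jE_{\theta_j}$. Call $\lambda$ \emph{free} if no $|\theta_j|$ lies in $(\lambda,2\lambda)$. For every free $\lambda\in(0,\lambda_0]$,
\[
\|G_\lambda\|_\lambda\le C\,\|f\|_{\rm Kol}\prod_{j=1}^l\max(\lambda,r_j)^{-2}.
\]
\end{lemma}

\begin{proof}
Put $\lambda_1=2^{-2k}\lambda_0$. If $\lambda\ge\lambda_1$, the claim follows from \eqref{order}, \eqref{norms} and Lemma \ref{split}. For $\lambda<\lambda_1$ we use induction on the number of points of norm greater than $\lambda$. Let $r$ be the least of their norms, or $\infty$ if there are none.

The scale $\lambda'=\min(\lambda_1,r/2)\ge\lambda$ is free, and $G_{\lambda'}=G_\lambda$. If $s$ indices $j\ge1$ have $|\theta_j|\le\lambda$, then \eqref{order} gives
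\[
\|G_\lambda\|_\lambda\le C(\lambda'/\lambda)^{2s}\|G_{\lambda'}\|_{\lambda'}.
\]
The product in the lemma changes by exactly the factor $(\lambda'/\lambda)^{2s}$. So it suffices to prove the claim for $\lambda'$, and we are done if $\lambda'=\lambda_1$.

Otherwise $\lambda'=r/2$. One of the scales $\Lambda=2^i\lambda'$, $1\le i\le2k$, is free. It satisfies $r\le\Lambda\le\lambda_0$, so the induction hypothesis applies to it. Dilate the points of $G_\Lambda$ by $\lambda_0/\Lambda$. They then have norm at most $\lambda_0$, and those of $G_{\lambda'}$ are at distance at least $c$ from the rest. By \eqref{order}, \eqref{norms} and Lemma \ref{split},
\[
\|G_{\lambda'}\|_{\lambda'}\le C\|G_{\lambda'}\|_{\Lambda/\lambda_0}\le C\|G_\Lambda\|_{\Lambda/\lambda_0}\le C\|G_\Lambda\|_\Lambda .
\]
The product at $\Lambda$ is at most the product at $\lambda'$, which completes the induction.
\end{proof}

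\section{Approximating Parameters Using Samples}
\textbf{Description of the algorithm.} The algorithm of \S1.3 is a minimum distance estimator in the sense of \cite{DL88}. Half-spaces have VC dimension $d+1$. By the VC inequality \cite[Ch.~2--4]{DeL}, the empirical distribution of $n$ samples is within $C\sqrt{(d+\log(1/\delta))/n}$ of $\Gamma$ in the distance $D$, with probability at least $1-\delta$. Altering $\beta n$ samples adds at most $\beta$. On this event the output $\hat\Gamma$ satisfies
\begin{equation}\label{vc}
D(\hat\Gamma,\Gamma)\le C\eta .
\end{equation}

We reduce to the line with the following lemma.

\begin{lemma}\label{proj}
Given at most $B$ forms on $\R^d$ of degree at most $B$, there is a unit vector at which each has modulus at least $c(B)$ times its maximum modulus on the unit sphere.
\end{lemma}

\begin{proof}
Discard zero forms and scale the others to have maximum modulus $1$. Restrict them to the span of one maximizer of each, which has dimension at most $B$. Their product is a nonzero form there. By compactness its modulus is at least $c(B)$ at some unit vector, and then so is that of each factor.
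\end{proof}

Theorem \ref{t1} follows at once from \eqref{vc} and the next lemma.

\begin{lemma}\label{stable}
Let $\Gamma'=\sum_{j\le k}\omega'_j\varphi'_j$ be any mixture with $D=D(\Gamma,\Gamma')\le c\min_m\omega_mg_m^2\PC_m^4$. Then, after relabelling, $\err_m\le CD/(\omega_mg_m^2\PC_m^4)$ for all $m$. The constants depend only on $k$.
\end{lemma}

\begin{proof}
For a given $m$, change coordinates so that $\varphi_m=\mathcal N(0,I)$. By Lemma \ref{proj} there is a unit vector $u$ with
\begin{equation}\label{u}
|u\cdot\mu|\ge c\|\mu\|,\qquad|u^Tvu|\ge c\|v\|
\end{equation}
for each of the other $2k-1$ Gaussians $\mathcal N(\mu,I+v)$. Let $f$ be the projection of $\Gamma-\Gamma'$ on $u$. Then $\|f\|_{\rm Kol}\le D$. By \eqref{rho}, the numbers $r_j$ of Lemma \ref{descent} are comparable to the $\rho$-distances from $\varphi_m$. Choose $c_1\le\lambda_0$ so that distance at least $g_m/4$ implies projected norm at least $2c_1g_m$. Then choose $b\le\frac14$ so that distance at most $bg_m$ implies projected norm at most $c_1g_m$. Both depend only on $k$.

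Label $\Gamma'$ greedily, by repeatedly pairing the closest unpaired components of the two mixtures. Put $e_j=\rho(\varphi_j,\varphi'_j)$. Then $\rho(\varphi_m,\varphi'_j)\ge\min(e_m,e_j)$ for all $m,j$. Call $j$ \emph{bad} if $e_j>bg_j$. By \eqref{rho}, for $j\ne m$,
\begin{equation}\label{far}
\rho(\varphi_m,\varphi_j')\ge\rho_{mj}/4\qquad\text{if $j$ is not bad, or if }e_j\le e_m.
\end{equation}

Suppose some index is bad, and take the bad $m$ with the largest $e_m$. Then \eqref{far} applies to all $j\ne m$, and $\rho(\varphi_m,\varphi'_m)>bg_m$. For $\lambda$ a small constant multiple of $g_m$, the scale $\lambda$ is free and $G_\lambda=\omega_m$. Lemma \ref{descent} gives $\omega_m\le CDg_m^{-2}\PC_m^{-4}$, contrary to the hypothesis.

So no index is bad. Fix any $m$. By \eqref{far}, the scale $\lambda=c_1g_m$ is free and $G_\lambda=\omega_m-\omega'_mE_{(\mu,v)}$, where $(\mu,v)$ describes the projection of $\varphi'_m$. The first three Taylor coefficients and Lemma \ref{descent} give
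\[
|\omega_m-\omega'_m|+\omega'_m\frac{|\mu|}{\lambda}+\omega'_m\frac{|\mu^2+v|}{2\lambda^2}\le\frac{CD}{g_m^2\PC_m^4}.
\]
The right side is at most $\omega_m/2$, so $\omega'_m\ge\omega_m/2$. Since $\mu^2\le\lambda|\mu|$, we obtain the required bounds on $|\mu|$ and $|v|$. By \eqref{u} they hold in $\R^d$ as well.
\end{proof}

\begin{proof}[Proof of Theorem \ref{t2}]
Let $h^2=\int(\sqrt\Gamma-\sqrt{\Gamma'})^2$. We first show that $h\asymp D$ on $\mathcal G$. Always $D\le h$. Suppose $h/D\to\infty$ along a sequence. Group the $2k$ Gaussians into classes as in Lemma \ref{split}, and write $\Gamma-\Gamma'=\sum F_i$. Let $\psi_i$ be a member of the $i$-th class. Then
\[
h^2\le\int\frac{(\Gamma-\Gamma')^2}{\Gamma+\Gamma'}\le\frac{2k}{\omega_0}\sum_i\int\frac{F_i^2}{\psi_i},
\]
so it is enough to bound each integral by $O(D^2)$.

Make $\psi_i$ standard. The members of its class then have norm at most $\lambda\to0$. Write the Laplace transform of $F_i$ as $e^{\|t\|^2/2}\sum_r\gamma_r(t)$, with $\gamma_r$ a form of degree $r$. Let $M_r$ be the maximum of $|\gamma_r|$ on the unit sphere, $\nu=4k-2$, and $M=\max_{r\le\nu}M_r$. By Lemma \ref{proj}, some $u$ satisfies both \eqref{u} and $\max_{r\le\nu}|\gamma_r(u)|\ge cM$. Projecting on $u$ and applying Lemma \ref{split} and \eqref{norms}, we find $M=O(D)$.

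Applying \eqref{coef} on every line gives $M_r\le C^{r+1}\lambda^{r-\nu}M/\sqrt{r!}$ for $r>\nu$. By polarization, the entries of the symmetric tensor $T_r$ of $\gamma_r$ are at most $e^rM_r$ in modulus. Parseval's identity for Hermite polynomials now gives, for small $\lambda$,
\[
\int F_i^2/\psi_i=\sum_rr!\,\|T_r\|_F^2\le\sum_rr!\,(e^2d)^rM_r^2\le CM^2 .
\]
This proves $h\asymp D$.

Let $D_*(\Gamma,\epsilon)$ be the infimum of $D(\Gamma,\Gamma')$ over the $\Gamma'\in\mathcal G$ that lack $\epsilon$-precision. Testing two distributions at Hellinger distance $h$ takes $\asymp h^{-2}$ samples. Hence
\begin{equation}\label{modulus}
n(\Gamma,\epsilon)\asymp D_*(\Gamma,\epsilon)^{-2}.
\end{equation}
With $Cn(\Gamma,\epsilon)\log(2/\delta)$ samples, \eqref{vc} gives $D(\hat\Gamma,\Gamma)<D_*(\Gamma,\epsilon)$. So $\hat\Gamma$ has $\epsilon$-precision.
\end{proof}

\section{The Sample Complexity on the Line}
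Let $d=1$. For $x=(x_{m,a})\in\R^{3k}$, let $\Gamma_x$ have the parameters
\[
\omega_m(1+x_{m,0}),\qquad\mu_m+g_m\sigma_mx_{m,1},\qquad\sigma_m^2(1+g_m^2x_{m,2}).
\]
Write $\|x\|$ for the maximum norm, and call $x$ \emph{admissible} if $\sum\omega_mx_{m,0}=0$. By \eqref{rho}, if $\|x\|\le c$ then the distances $\rho_{ij}$ of $\Gamma_x$ are comparable to those of $\Gamma$. If also $\epsilon\le c$, then $\Gamma_x$ has $\epsilon$-precision exactly when $\|x\|\le\epsilon$. Let $\mathcal L$ be the derivative of $x\mapsto\Gamma_x$ at $0$. Taylor's theorem gives
\begin{equation}\label{taylor}
\|\mathcal Lx\|_{L^1}\le C\|x\|,\qquad\|\Gamma_x-\Gamma-\mathcal Lx\|_{L^1}\le C\|x\|^2\qquad(\|x\|\le c).
\end{equation}
Define the condition numbers
\[
\kappa_m=\sup\big\{|x_{m,a}|:\ 0\le a\le2,\ \|\mathcal Lx\|_{L^1}\le1\big\},\qquad\kappa=\max_m\kappa_m .
\]
Any $x$ becomes admissible if we subtract $\int\mathcal Lx$ from each $x_{m,0}$, and this at most doubles $\|\mathcal Lx\|_{L^1}$. In view of the first bound in \eqref{taylor}, restricting to admissible $x$ changes $\kappa$ only by a constant factor.

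Fix $m$, make $\varphi_m$ standard, and write $\varphi_j=\varphi_{\theta_j}$. Choose a set $S\ni\theta_m=0$ of components of norm at most $\lambda_0$, at $\rho$-distance at least $c$ from all other components. Cutting at a free scale of constant size gives such a set. By \eqref{rho}, $\PC_m\asymp\prod_{\theta\in S\setminus0}|\theta|$.

Let $A$ be the matrix whose columns are the first $4k-1$ Taylor coefficients of $t^aE_\theta$, for $\theta\in S$ and $0\le a\le2$. Let $A_a$ be $A$ without the column $t^aE_{\theta_m}$. Write $\vol A=\det(A^TA)^{1/2}$, which is also the Euclidean norm of the vector of maximal minors.

\begin{lemma}\label{formula}
For $\epsilon\le cN_8^{-1/2}$ we have $n(\Gamma,\epsilon)\asymp\kappa^2\epsilon^{-2}$. Moreover,
\begin{equation}\label{kappa}
\kappa_m\asymp\max_{0\le a\le2}\ g_m^{-a}\,\frac{\vol A_a}{\vol A}.
\end{equation}
\end{lemma}

\begin{proof}
Lemma \ref{stable}, applied to $\Gamma_x$ as $x\to0$, gives $\kappa\le CN_8^{1/2}$. Take a nearly extremal admissible $x$ with $\|x\|=2\epsilon$. By \eqref{taylor}, $D_*\le C\epsilon/\kappa+C\epsilon^2\le C\epsilon/\kappa$.

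Conversely, let $D=D(\Gamma,\Gamma')\le c_2\epsilon/\kappa$. By Lemma \ref{stable}, $\Gamma'=\Gamma_x$ with $\|x\|\le CN_8^{1/2}D\le Cc_2/\kappa$. Lemma \ref{split} with $f_2=0$ and \eqref{taylor} give
\[
\|x\|/\kappa\le\|\mathcal Lx\|_{L^1}\le CD+C\|x\|^2 .
\]
For small $c_2$ the last term can be absorbed, and $\|x\|\le C\kappa D\le\epsilon$. So $D_*\asymp\epsilon/\kappa$, and \eqref{modulus} gives the first claim.

By Lemma \ref{split} and Remark \ref{tangent}, we lose only a constant in $\kappa_m$ by taking $x$ supported on $S$. Then $\mathcal Lx$ corresponds to an arbitrary $G\in V_3(S)$, and $\|\mathcal Lx\|_{L^1}\asymp[G]_{4k-2}$ by \eqref{norms}. The coefficient of $t^aE_{\theta_m}$ in $G$ is $\omega_mg_m^ax_{m,a}/a!$. The largest value of one coordinate of $y$ subject to $\|Ay\|_2\le1$ is the reciprocal of the distance from that column to the span of the others. This is $\vol A_a/\vol A$.
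\end{proof}

Next we bound these volumes by Vandermonde products.

\begin{lemma}\label{volume}
Let the $\theta_j$ be distinct, of norm at most $1$, and at mutual distances at most $1$. Choose nonempty sets $I_j\subset\{0,1,2\}$ of sizes $l_j$, with $I_j=\{0,\dots,l_j-1\}$ for $j\ne m$. Put $e=\sum_{a\in I_m}a-\binom{l_m}2$ and $g=\min(1,\min_{j\ne m}|\theta_j-\theta_m|)$. The matrix $B$ of the first $4k-1$ Taylor coefficients of the $t^aE_{\theta_j}$, $a\in I_j$, satisfies
\[
\vol B\le C\,g^{-e}\prod_{i<j}|\theta_i-\theta_j|^{l_il_j}.
\]
\end{lemma}

\begin{proof}
We use induction on the number of points; one point is trivial. A bounded translation multiplies $B$ by a bounded matrix with bounded inverse, so we may assume that one point is $0$. The coefficient of $t^r$ in $t^aE_\theta$ is homogeneous of degree $r-a$. So, with $l=\sum l_j$, each maximal minor is homogeneous of degree at least
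\[
\binom l2-\sum_j\binom{l_j}2-e=\sum_{i<j}l_il_j-e .
\]
This is the degree of the right side, so we may assume that the diameter is $1$. The points then split into two nonempty parts at distance at least $1/k$. The volume is at most the product of the volumes of the two parts, and the induction hypothesis applies to each.
\end{proof}

\begin{proof}[Proof of Theorem \ref{t3}(a)]
The upper bound follows from Lemma \ref{stable} and \eqref{modulus}.

For the lower bound fix $m$, and let $B$ be the matrix of Lemma \ref{volume} for $S$, with all $l_j=2$. By Lemma \ref{uniform}, $\vol B\ge|\Delta(S)|\ge c\prod_{i<j}|\theta_i-\theta_j|^4$. Now add the column $t^2E_{\theta_m}$. By Lemma \ref{volume} with $l_m=3$, the new volume is at most $C\PC_m^2\vol B$. So the new column is within $C\PC_m^2$ of the span of $B$. By \eqref{norms} there is an admissible $x$ with
\begin{equation}\label{direction}
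x_{m,2}=1,\qquad\|\mathcal Lx\|_{L^1}\le Cg_m^2\PC_m^2 .
\end{equation}

The same applies at each admissible $y$ with $\|y\|\le3\epsilon$, since $\Gamma_y$ has comparable gaps and PCF. So there is an admissible direction $x(y)$, with $x_{m,2}(y)=1$, along which the derivative of $\Gamma_y$ has $L^1$ norm less than $Cg_m^2\PC_m^2$. These conditions are convex in $x$ and open in $y$, so a partition of unity makes $x(y)$ smooth. Follow $\dot y=x(y)$ from $0$ until $\|y\|=2\epsilon$. This takes time at most $2\epsilon$. The endpoint lies in $\mathcal G$ and lacks $\epsilon$-precision. Hence $D_*\le C\epsilon g_m^2\PC_m^2$, and \eqref{modulus} finishes the proof.
\end{proof}

\begin{proof}[Proof of Theorem \ref{t3}(b)]
Now $\theta_j=(0,v_j)$. Let $G$ be the divided difference of $v\mapsto e^{vt^2/2}$ at the points of $S$, each taken twice. It is a weighted average of a derivative of this function of order $2|S|-1$, so $\|G\|\le C$. It is a combination of the $E_\theta$ and $t^2E_\theta$, and the coefficient of $t^2E_{\theta_m}$ is $\frac12\prod_{\theta_j\in S\setminus0}v_j^{-2}\asymp\PC_m^{-4}$. So \eqref{direction} holds with $\PC_m^4$ in place of $\PC_m^2$, for a direction that moves no mean. The same flow, within the mixtures with these means, gives $D_*\le C\epsilon g_m^2\PC_m^4$.
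\end{proof}

\begin{proof}[Proof of Theorem \ref{t3}(c)]
We use the inequality of Brudnyi and Ganzburg \cite{BG}: if $p$ is a polynomial of degree at most $b$, $K\subset\R^k$ is a convex body, and $Y\subset K$ has positive measure, then
\begin{equation}\label{remez}
\sup_K|p|\le\big(4k|K|/|Y|\big)^b\sup_Y|p| .
\end{equation}

Fix $m$. The distances of $\Gamma^\xi$ are comparable to those of $\Gamma$. So, by cutting at a small enough constant scale, we may use the same components in $S$ for every $\xi\in K$. Their positions are $\theta_j+((\xi_j-\xi_m)/\sigma_m,0)$. Take either all $l_j=3$, which gives the matrix $A$, or $l_m=2$ and all other $l_j=3$, which gives $A_2$. Let $W(\xi)$ be the maximal minor formed by the top rows. Sums and products below run over $S$.

As a function of the positions, this minor is homogeneous of degree $b=\sum_{i<j}l_il_j$. So $W$ has degree at most $b$ in $\xi$, and its part of degree $b$ is found by setting all $\theta_j=0$. That part is a confluent Vandermonde determinant, namely a nonzero constant times
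\[
\prod_{i<j}\big((\xi_i-\xi_j)/\sigma_m\big)^{l_il_j}.
\]
For each $\theta_i\in S$, the vector with $\xi_j=c\sigma_m|\theta_j-\theta_i|$ on $S$ and $\xi_j=0$ elsewhere lies in $K$. Applying \eqref{remez} to the linear forms $\xi_i-\xi_j$, we find a single $\xi^*\in K$ with $|\xi^*_i-\xi^*_j|\ge c\sigma_m|\theta_i-\theta_j|$ for all pairs in $S$. The polynomial $s\mapsto W(s\xi^*)$ has maximum modulus on $[-1,1]$ at least $2^{-b}$ times that of its leading coefficient. Hence $\sup_K|W|\ge c\prod_{i<j}|\theta_i-\theta_j|^{l_il_j}$.

By \eqref{remez}, with probability at least $1-\delta$,
\[
|W(\xi)|\ge c(\delta)\prod_{i<j}|\theta_i-\theta_j|^{l_il_j}
\]
for both minors and every $m$. On this event Lemma \ref{volume} is sharp for $A$ and $A_2$. For $A_a$ it applies with $e=2-a$. Therefore
\[
\frac{\vol A_2}{\vol A}\asymp\PC_m^{-3},\qquad\frac{\vol A_a}{\vol A}\le Cg_m^{a-2}\PC_m^{-3}.
\]
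By \eqref{kappa}, $\kappa_m\asymp g_m^{-2}\PC_m^{-3}$, and Lemma \ref{formula} gives the claim. If the variances are equal, then $W(0)$ is itself a confluent Vandermonde determinant and no perturbation is needed.
\end{proof}

\appendix
\section{Appendix}
\subsection{Mixtures That Are Easier Than Conjectured}
Place a small cluster next to many components with a common mean. The odd moments reveal the cluster cheaply, but the components with the common mean remain expensive. If we nest this construction $L$ times, the innermost component has a very small PCF, while each component pays the higher price at most once.

\begin{proof}[Proof of Theorem \ref{t3}(d)]
Fix an integer $L$ with $4+36/L<\alpha$, and let $\tau\to0$. Constants may depend on $L$ but not on $\tau$. Put $S_0=\{0\}$. If $S_{i-1}$ has $q$ points, set $s=Lq$ and $\lambda=\tau^{1/s}$, and define
\[
R_i=\{(0,jh):1\le j\le s\},\qquad S_i=\lambda\cdot\Big(R_i\cup\big((1,0)+S_{i-1}\big)\Big).
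\]
Here $h\in(0,1/s]$ is a constant chosen below. Each $S_i$ shrinks to $0$ as $\tau\to0$. Let $\Gamma$ be the equal-weight mixture of the $\varphi_\theta$, $\theta\in S_L$. At each level, the innermost point has $s$ neighbours within distance $C\lambda$, and $\lambda^s=\tau$. So $\PC_{\min}\le C\tau^L$.

Let $G\in V_3(S_i)$, and write
\[
G(t/\lambda)=F(t)+e^t\,G^-(t),\qquad F\in V_3(R_i),\quad G^-\in V_3(S_{i-1}).
\]
We claim that
\begin{equation}\label{step}
\|G^-\|\le C\tau^{-2-8/L}\|G\|,\qquad\|F\|\le C\tau^{-10}\|G\|.
\end{equation}

Let $p$ be the Taylor polynomial of $G^-$ of degree $4q-1$. By \eqref{coef} and Remark \ref{tangent}, $\|G^--p\|=o(1)\|p\|$. The odd part of $F$ lies in $Y_h=\operatorname{span}\{te^{jht^2/2}:1\le j\le s\}$. Taking divided differences shows that $Y_h$ tends to $Y_0=\operatorname{span}\{t,t^3,\dots,t^{2s-1}\}$ as $h\to0$.

Consider the linear map sending $(y,p)$, where $y\in Y_h$ and $\deg p<4q$, to the coefficients of $y+e^tp$ of odd order less than $2s+8q$. It is injective for $h=0$. Indeed, $r!$ times the coefficient of $t^r$ in $e^tp$ is a polynomial in $r$ of the same degree as $p$. If it vanishes at the $4q$ odd numbers between $2s$ and $2s+8q$, then $p=0$, and hence $y=0$. So the map is injective for some small $h>0$, which we now fix.

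The coefficient of $t^r$ in $G(t/\lambda)$ is at most $\lambda^{-r}\|G\|$ in modulus. It follows that $\|p\|\le C\lambda^{-2s-8q}\|G\|+o(1)\|p\|$, which proves the first bound in \eqref{step}. The $s+q$ points of $S_i$ have norm at most $2\lambda$, so \eqref{coef} gives $\|G\|_\lambda\le C\lambda^{-4(s+q)}\|G\|\le C\tau^{-8}\|G\|$. The second bound follows from $\|F\|\le\|G\|_\lambda+e\|G^-\|$.

Now let $\|\mathcal Lx\|_{L^1}\le1$. By \eqref{norms}, the corresponding $G\in V_3(S_L)$ has $\|G\|\le C$. Apply \eqref{step} $L$ times. Every $F$ that occurs, and the final $G^-\in V_3(S_0)$, has norm at most $C\tau^{-2L-18}$. The sets $R_i$ and $S_0$ do not depend on $\tau$, so the same bound holds for the coefficients of these functions in the bases $t^aE_\theta$. When the $m$-th component is reached, the product of the dilations undone so far is $\asymp g_m$. Its coefficients there therefore have moduli $\asymp|x_{m,a}|$. Hence $\kappa\le C\tau^{-2L-18}$, and by Lemma \ref{formula},
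\[
\epsilon^2\,n(\Gamma,\epsilon)\le C\tau^{-4L-36}\le C\,\PC_{\min}^{-4-36/L}\le\PC_{\min}^{-\alpha}
\]
for all small $\tau$.
\end{proof}

\end{document}
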